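# Influence Maximization in Near-Linear Time beyond the Triggering Model: Concave Thresholds with a Bounded Number of Rounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Influence maximization seeks $k$ seed nodes, in a network with $n$ nodes and $m$ edges, that activate as many nodes as possible in expectation. Under the triggering model, the *IMM* algorithm of Tang, Shi, and Xiao finds a $(1-1/e-\varepsilon)$-approximation with probability $1-1/n^\ell$ in $O((k+\ell)(n+m)\log n/\varepsilon^2)$ expected time, and recent work removes the factor $k$. These algorithms need reverse reachable sets. Such sets can fail to exist even for a single linear threshold node whose weights sum to more than one.

We obtain the same approximation guarantee for a strictly larger class of models. Besides triggering nodes, through which influence may travel any distance, we allow any number of concave threshold nodes of any degree, which are updated for $d$ rounds. The expected running time is $\ell^2(n+m)(d\log n/\varepsilon)^{O(d)}$ for every $k$. For fixed $\varepsilon$ and $\ell$, this is near-linear when $d$ is constant, and $(n+m)n^{o(1)}$ when $d=o(\log n/\log\log n)$. To our knowledge, all earlier algorithms with this guarantee for these models take quadratic time in the worst case.

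**Keywords:** Influence maximization; sampling; threshold models

## 1. INTRODUCTION

In *influence maximization*, we choose $k$ nodes of a social network from which to start a random diffusion, so as to maximize the expected number of nodes activated. Kempe et al. [10] show that a greedy algorithm achieves ratio $1-1/e-\varepsilon$ under the *triggering model*. Mossel and Roch [14] extend this guarantee to every threshold model with submodular activation functions.

Fast algorithms cover only the first of these classes. Building on [3, 21], *IMM* [20, Theorem 4] handles the triggering model in $O((k+\ell)(n+m)\log n/\varepsilon^2)$ expected time, with failure probability $1/n^\ell$. Seddighin [17] and Zhang [22] remove the factor $k$, and Zhang's bound is $O(\ell(n+m)\log n/\varepsilon^3)$. All of these methods sample a set $R$ for a random node $v$, such that the seeds activate $v$ exactly when one of them lies in $R$.

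Simple submodular models have no such sets. One example is a user whose adoption probability grows linearly with the number of adopting friends until it saturates (see Section 2.3). For such models, the best algorithms that we know of [15, 18] evaluate each of the $n$ candidate seeds by forward simulation. This can take $\Omega(nm)$ time even if the diffusion lasts only two rounds.

**Contributions.** We present *IMT* (Influence Maximization via Trees), which replaces each reverse reachable set by a small *tree* of such sets. It rests on one observation about a group of threshold nodes, valid after a suitable rounding of the model. If many nodes of the group receive some active input, then one of them almost surely activates. If few do, then a small number of reachability tests identifies all of their active inputs. The tests do not depend on the seeds, so one tree serves all candidates at once.

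Our results are as follows.

1. For networks of triggering nodes and concave threshold nodes, with $d$ rounds of threshold updates, *IMT* returns a $(1-1/e-\varepsilon)$-approximation with probability at least $1-1/n^\ell$ in $\ell^2(n+m)(d\log n/\varepsilon)^{O(d)}$ expected time. The triggering model, with no limit on cascade length, is a special case. (Section 3)
2. The result extends to arbitrary monotone submodular activation functions at nodes of in-degree at most $\Delta$, at an extra factor of $2^{O(\Delta d)}$. It also holds without a limit on rounds if every simple path contains at most $d$ threshold nodes. (Section 4)

The improvement lies in the class of models. On the triggering model itself, our bound is larger than Zhang's by a factor polynomial in $\ell$, $\log n$, and $1/\varepsilon$. We do not obtain near-linear time for unbounded $d$, and we report no experiments.

## 2. PRELIMINARIES

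### 2.1 Problem Definition

Let $G=(V,E)$ have $n\ge3$ nodes and $m$ directed edges. Let $In(v)$ be the set of incoming neighbors of $v$, and put $c(v)=1+|In(v)|$. Each node is either *fast* or *slow*, and all nodes make their random choices independently.

* A fast node $v$ draws a *triggering set* $T(v)\subseteq In(v)$.
* A slow node $v$ has a monotone submodular *activation function* $f_v:2^{In(v)}\to[0,1]$ with $f_v(\emptyset)=0$. It draws a threshold $\theta_v$ uniformly from $(0,1]$, once for the whole diffusion. It *fires on* a set $X\subseteq V$ if $f_v(X)\ge\theta_v$, where $f_v(X)$ stands for $f_v(X\cap In(v))$.

Let $\langle X\rangle$ be the smallest superset of $X$ that contains every fast node whose triggering set it meets. A diffusion from a seed set $S$ produces the active sets

$$A_0=\langle S\rangle,\qquad A_t=\big\langle S\cup\{\text{slow } v: v \text{ fires on } A_{t-1}\}\big\rangle\quad(1\le t\le d).$$

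The *expected influence* of $S$ is $\sigma(S)=\mathbb E|A_d|$.

**Problem Statement.** Given $G$, the model, $d\ge1$, and $1\le k\le n$, find a size-$k$ set maximizing $\sigma$. We denote the maximum by $OPT$.

Throughout, $0<\varepsilon\le1/2$ and $\ell\ge1$. Logarithms are natural unless a base is shown. Operations on real numbers, including uniform sampling, take unit time.

### 2.2 Diffusion Models

If all nodes are fast, we obtain the triggering model of [10, 20], whatever the value of $d$. If all nodes are slow, we obtain the general threshold model with a deadline of $d$ steps [15, 18]. Deadlines of this kind arise in time-critical campaigns [5].

**DEFINITION 1 (CONCAVE THRESHOLD NODE).** *A slow node $v$ is a concave threshold node if*

$$f_v(X)=\mathbb E\Big[\min\Big\{1,\sum_{u\in X\cap In(v)}w_u\Big\}\Big]$$

*for some random nonnegative weight vector $w$.*

As in [20], we assume that a triggering set of $v$ can be sampled in $O(c(v))$ time. We assume the same for its weight vector.

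Weights in $\{0,1\}$ give a triggering node with a delay of one round. Deterministic weights give the linear threshold model, without the requirement that they sum to at most one.

The definition also covers $\varphi(\sum_{u\in X}w_u)$ for every nondecreasing, concave, piecewise linear $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=0$. Indeed, if the slope of $\varphi$ drops by $a_j$ at $x_j$, then $\varphi(x)=\sum_j a_jx_j\min\{1,x/x_j\}$ with $\sum_ja_jx_j\le1$ (cf. [19]). Mixtures of such functions are covered too. So are the decreasing cascades of [11] whose success probabilities depend only on the number of earlier attempts.

### 2.3 Revisiting *IMM*

*IMM* samples reverse reachable sets and runs greedy maximum coverage on them. Its most general form [20, Theorem 5] requires a *reverse influence (RI) set* for each node $v$. This is a random set $R$ such that, for all $S$, the probability that $R$ meets $S$ equals the probability that $S$ activates $v$.

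Consider a node with three incoming neighbors, each of weight $1/2$, in a network with no other edges. One neighbor activates it with probability $1/2$, and any two activate it surely. An RI set would therefore contain each neighbor with probability $1/2$ and never contain two of them, which is impossible. Thus the RI-set framework fails already for one concave threshold node and $d=1$.

## 3. PROPOSED SOLUTION

*IMT* first replaces each slow node by a nearly equivalent random *gate*. It then alternates between two phases.

1. **Sampling.** This phase draws fresh *RI trees* and uses them to estimate the marginal gains of all nodes.
2. **Node Selection.** This phase adds a block of seeds, chosen at random among the nodes with large gains.

We first justify the replacement and then describe the two phases. All proofs are in the appendix.

| Notation | Description |
|---|---|
| $d$ | the number of rounds |
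| $\eta$ | $\varepsilon/10$ |
| $r,\rho$ | the parameters of a gate (Definition 2) |
| $\sigma',OPT'$ | the expected influence and its maximum in the gate network |
| $g(u\mid S)$ | the marginal gain $\sigma'(S\cup\{u\})-\sigma'(S)$ |
| $D,M$ | the branching factor of an RI tree, and a bound on its size |

**Table 1: Notation.**

### 3.1 A Signed View of Threshold Models

Every activation function corresponds to a triggering distribution if negative probabilities are allowed. When the functions are submodular, conditioning this signed distribution on one cascade leaves an ordinary monotone threshold model. This yields two facts.

**LEMMA 1.** *For every $d$, the function $\sigma$ is monotone and submodular.* □

Without a deadline, Lemma 1 is the theorem of Mossel and Roch [14]. We include a proof because we need the deadline, and because the same argument controls small changes to the model.

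**LEMMA 2.** *Let $\gamma\in[0,1]$. Replace each $f_v$ by a monotone $f'_v$ with $(1-\gamma)f_v\le f'_v\le f_v$. The resulting expected influence $\sigma'$ satisfies $(1-\gamma)^d\sigma\le\sigma'\le\sigma$.* □

### 3.2 From Thresholds to Gates

**DEFINITION 2 (GATE).** *A gate for $v$ consists of random sets $P_1(v),\dots,P_r(v)\subseteq In(v)$, called ports, and a random monotone rule $\psi_v:\{0,1\}^r\to\{0,1\}$ with $\psi_v(0,\dots,0)=0$. It fires on $X$ if $\psi_v$ accepts the vector indicating which ports meet $X$. It is an $(r,\rho)$-gate if the following hold.*

1. *Given the ports, $\psi_v$ is the OR function with probability at least $1/\rho$.*
2. *The function $f'_v(X)=\Pr[\text{the gate fires on }X]$ is submodular.*
3. *The gate can be sampled in $c(v)\,\mathrm{poly}(r,\rho)$ time, and its rule can be evaluated in $\mathrm{poly}(r,\rho)$ time.*

For a concave threshold node, put $\delta=1/\lceil2d/\eta\rceil$, $r=\delta^{-3}$, and $\rho=\delta^{-2}$. Sample $w$, and put each $u\in In(v)$ into each port independently with probability $1-e^{-\delta w_u}$. The rule accepts if at least $j$ ports are met, where $j$ is drawn uniformly from $\{1,\dots,\rho\}$.

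**LEMMA 3.** *This is an $(r,\rho)$-gate, and*

$$(1-\eta/d)f_v\le f'_v\le f_v.\tag{1}$$

The law of a diffusion depends on the gates only through the functions $f'_v$ (see the proof of Lemma 1). By Lemmas 1 and 2, the expected influence $\sigma'$ of the gate network is therefore submodular, and

$$(1-\eta)\sigma\le\sigma'\le\sigma.\tag{2}$$

The rest of this section uses only Definition 2 and Equation 1.

### 3.3 Node Selection Phase

A sampled gate network need not be submodular, so we cannot reduce the problem to a single coverage instance. Algorithm 1 instead uses fresh estimates for each block of seeds, and keeps the number of blocks small. Its parameters are

$$J=2+\frac{\log(n/\eta)}{\eta},\qquad Q=J(1+\log n)+1+\log(2n^\ell),$$

$$b=\max\{1,\lfloor\eta k/Q\rfloor\},\qquad I=J+2Q/\eta+2.$$

**Algorithm 1: NodeSelection**

1. Let $z=\lfloor\eta k\rfloor$. Form $Z$ from $z$ independent draws, each equal to $v$ with probability $c(v)/(n+m)$.
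2. Set $S=Z$, $j=z$, $\tau=n$, and $U=V$.
3. While $j<k$, repeat Lines 4–7.
4. &emsp; Obtain estimates $\hat\sigma$ and $\hat g(\cdot)$ from Sampling$(S,\tau)$.
5. &emsp; If $k\tau\le\eta\max\{k,\hat\sigma\}$, leave the loop.
6. &emsp; Delete from $U$ every $u$ with $\hat g(u)<(1-\eta)\tau$.
7. &emsp; If $U=\emptyset$, multiply $\tau$ by $1-\eta$ and set $U=V$. Otherwise add $\min\{b,k-j\}$ independent uniform draws from $U$ to $S$, and increase $j$ by that number.
8. Pad $S$ to $k$ nodes and return it.

The set $Z$ serves only to shorten reverse searches, an idea due to Zhang [22]. We call an invocation of Sampling *accurate* if

$$|\hat x-x|\le\eta\max\{x,\tau\}$$

holds for $x=\sigma'(S)$ and for every $x=g(u\mid S)$, where $\hat x$ is the corresponding estimate.

**LEMMA 4.** *Algorithm 1 invokes Sampling at most $I$ times, always with $\tau\ge\eta/2$. An invocation whose predecessors were all accurate has $\tau\ge\eta\,OPT'/(2k)$. The probability that all invocations are accurate, and yet the output has $\sigma'(S)<(1-1/e-6\eta)OPT'$, is at most $1/(2n^\ell)$.* □

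### 3.4 Sampling Phase

Fix the triggering sets and the gates. Let $R(X)$ be the smallest superset of $X$ that contains $T(y)$ for each of its fast nodes $y$. Then

$$A_t\text{ meets }X\iff S\text{ meets }R(X),\ \text{ or }\ t\ge1\text{ and a slow node of }R(X)\text{ fires on }A_{t-1}.\tag{3}$$

Expanding Equation 3 directly would create one subproblem for each port in $R(X)$, and there may be $nr$ ports. We combine ports instead, using a standard group-testing construction [7, 8]. Give each pair $(y,i)\in V\times\{1,\dots,r\}$ a distinct label of $\beta=\lceil\log_2(nr)\rceil$ bits.

**LEMMA 5.** *For every integer $L\ge1$, there is an explicit family of $D=\mathrm{poly}(L,\beta)$ sets of labels, called tests, with the following property. Given which tests an unknown set $B$ meets, a decoder running in $\mathrm{poly}(D)$ time either outputs $B$ or reports overflow. It reports overflow only if $|B|>L$.* □

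We take $L=rK$ and $M=D^{d+1}$, where $K$ is the least positive integer such that

$$Me^{-K/\rho}\le\eta^2/(8n).\tag{4}$$

Since $\log D=O(\log(2rK\beta))$, we have $K=O(\rho d\log(nr\rho d/\varepsilon))$. It follows that

$$\rho^d\le M=(r\rho d\log n/\varepsilon)^{O(d)}.\tag{5}$$

**DEFINITION 3 (RI TREE).** *The vertices of an RI tree are queries $(X,t)$. The root is $(\{v\},d)$ for a uniformly random node $v$. A query $(X,t)$ with $t\ge1$ has one child $(X_Y,t-1)$ for each test $Y$, where*

$$X_Y=\bigcup\{P_i(y): y\in R(X)\text{ is slow and }(y,i)\in Y\}.$$

*All queries of a tree share one sample of the triggering sets and gates.*

The tree has at most $M$ queries. The *value* of a query $(X,t)$ on a seed set $S$ is defined by the first of the following cases that applies.

1. If $S$ meets $R(X)$, the value is 1.
2. If $t=0$, the value is 0.
3. Run the decoder on the values of the children. If it does not output a set of ports of slow nodes in $R(X)$, the value is 1. This includes overflow.
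4. Treat exactly the decoded ports as met. The value is 1 if some rule accepts, and 0 otherwise.

Let $\Phi(S)$ be the value of the root. An overflow means that more than $K$ gates have an active input. Each is an OR gate with probability at least $1/\rho$, so the answer 1 is then almost always correct.

**LEMMA 6.** *For every fixed $S$, the value $\Phi(S)$ differs from the indicator of $v\in A_d$ with probability at most $\eta^2/(8n)$.* □

Put $\lambda=17\eta^{-2}\log(4(n+1)In^\ell)$.

**Algorithm 2: Sampling$(S,\tau)$**

1. Generate $N=\lceil\lambda n/\tau\rceil$ independent RI trees from the root down. Within a tree, sample the triggering set or gate of a node when it is first needed.
2. For each query, explore $R(X)$ breadth-first. Before expanding a node, check whether it lies in $S$. If so, give the query value 1, stop its search, and omit its children.
3. Let $\hat\sigma$ be $n/N$ times the number of trees with $\Phi(S)=1$.
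4. Let $\hat g(u)$ be $n/N$ times the number of trees with $\Phi(S)=0$ and $\Phi(S\cup\{u\})=1$.

Line 2 does not change $\Phi$ on any superset of $S$. In Line 4, a tree can contribute to $\hat g(u)$ only if $u$ occurs in one of its completed searches, so only those nodes are evaluated.

**LEMMA 7.** *There is a function $\kappa(Z)$ that bounds the expected time per tree for every $S\supseteq Z$ and satisfies*

$$\mathbb E[\kappa(Z)]\le M^{O(1)}\cdot\frac{n+m}{\eta k}\cdot\frac{OPT'}{n}.\qquad\square$$

### 3.5 Putting It Together

*IMT* runs Algorithm 1 on the gate network. By Lemma 4, the number of trees per iteration is at most proportional to $nk/OPT'$. By Lemma 7, the cost of a tree is proportional to $OPT'/(nk)$. These factors cancel, which gives our main result.

**THEOREM 1.** *Suppose that every slow node is a concave threshold node, and that the diffusion has $d$ rounds. Then IMT returns a size-$k$ set $S$ such that $\sigma(S)\ge(1-1/e-\varepsilon)OPT$ with probability at least $1-1/n^\ell$. Its expected running time is at most*

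$$\ell^2(n+m)\left(\frac{d\log n}{\varepsilon}\right)^{O(d)},$$

*where the implied constant is absolute.* □

**Comparison with *IMM* and Its Successors.** For constant $d$, $\varepsilon$, and $\ell$, Theorem 1 gives $(n+m)\,\mathrm{polylog}\,n$ time for every $k$, as [17, 22] do. It covers every triggering model, by taking all nodes fast and $d=1$. It also covers models that have no RI sets. There is no restriction on degrees, on cycles, or on the number of slow nodes.

## 4. EXTENSIONS

### 4.1 Generalization of *IMT*

The analysis uses concave threshold nodes only through Lemma 3. We therefore have the following more general statement.

**THEOREM 2.** *Suppose that every slow node has an $(r,\rho)$-gate satisfying Equation 1. Then IMT achieves the guarantee of Theorem 1 in $\ell^2(n+m)(r\rho d\log n/\varepsilon)^{O(d)}$ expected time.* □

### 4.2 Application to Other Submodular Models

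Every submodular function of few inputs has a suitable gate.

**THEOREM 3.** *Suppose that each slow node either is a concave threshold node, or has in-degree at most $\Delta$ and a monotone submodular activation function given by a table. Then the guarantee of Theorem 1 can be achieved in $\ell^2(n+m)(2^\Delta d\log n/\varepsilon)^{O(d)}$ expected time.* □

In tiered networks, the deadline can be dropped.

**COROLLARY 1.** *If every simple directed path in $G$ contains at most $d$ slow nodes, then Theorems 1–3 hold for the diffusion that runs until convergence.* □

## 5. RELATED WORK

Reverse sampling is due to Borgs et al. [3] and is refined in [20, 21]. Guo et al. [9] stop reverse searches at seeds that have already been chosen. Seddighin [17] and Zhang [22] obtain running times independent of $k$. We take the cost-weighted set $Z$, and the integral estimate in the proof of Lemma 7, from Zhang.

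For submodular models with a deadline, the closest results are those of Sadeh et al. [15] and Spaeh et al. [18]. The latter give a greedy framework with few rounds of estimation. In general models, their estimator evaluates every candidate on every sampled diffusion, and their faster estimators concern observed cascades and independent cascades. Algorithm 1 is a simple variant of this framework, which builds on [1, 2, 6]. Our main contribution is the sampling phase, which estimates all marginal gains together.

Other work adapts reverse sampling to objectives without RI sets by optimizing upper and lower bounds, with data-dependent ratios [12, 13]. The link between coverage models and nonnegative Möbius coefficients appears in [4, 16]. Lemma 5 combines the bit tests of [7] with the prime moduli of [8].

## 6. CONCLUSION

Near-linear time influence maximization does not require RI sets. RI trees preserve the $(1-1/e-\varepsilon)$ guarantee of *IMM* when the triggering model is enlarged by concave threshold nodes, and they give near-linear time for any constant number of threshold rounds. Two questions remain open: whether the dependence on $d$ can be made polynomial, and which other activation functions of large in-degree admit gates with small $r$ and $\rho$.

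## 7. REFERENCES

[1] A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

[2] E. Balkanski, A. Rubinstein, and Y. Singer. An exponential speedup in parallel running time for submodular maximization without loss in approximation. In *SODA*, 2019.

[3] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

[4] W. Chen, Q. Li, X. Shan, X. Sun, and J. Zhang. Higher order monotonicity and submodularity of influence in social networks: From local to global. *Information and Computation*, 2022.

[5] W. Chen, W. Lu, and N. Zhang. Time-critical influence maximization in social networks with time-delayed diffusion process. In *AAAI*, 2012.

[6] Y. Chen, T. Dey, and A. Kuhnle. Best of both worlds: Practical and theoretically optimal submodular maximization in parallel. In *NeurIPS*, 2021.

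[7] G. Cormode and S. Muthukrishnan. What's hot and what's not: Tracking most frequent items dynamically. *ACM Trans. Database Syst.*, 2005.

[8] D. Eppstein, M. T. Goodrich, and D. S. Hirschberg. Improved combinatorial group testing algorithms for real-world problem sizes. *SIAM J. Comput.*, 2007.

[9] Q. Guo, S. Wang, Z. Wei, and M. Chen. Influence maximization revisited: Efficient reverse reachable set generation with bound tightened. In *SIGMOD*, 2020.

[10] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *KDD*, 2003.

[11] D. Kempe, J. Kleinberg, and É. Tardos. Influential nodes in a diffusion model for social networks. In *ICALP*, 2005.

[12] Y. Lin, W. Chen, and J. C. S. Lui. Boosting information spread: An algorithmic approach. In *ICDE*, 2017.

[13] W. Lu, W. Chen, and L. V. S. Lakshmanan. From competition to complementarity: Comparative influence diffusion and maximization. *PVLDB*, 2015.

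[14] E. Mossel and S. Roch. Submodularity of influence in social networks: From local to global. *SIAM J. Comput.*, 2010.

[15] G. Sadeh, E. Cohen, and H. Kaplan. Sample complexity bounds for influence maximization. In *ITCS*, 2020.

[16] M. Salek, S. Shayandeh, and D. Kempe. You share, I share: Network effects and economic incentives in P2P file-sharing systems. In *WINE*, 2010.

[17] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[18] F. Spaeh, T. Haris, A. Ene, and H. L. Nguyen. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241, 2026.

[19] P. Stobbe and A. Krause. Efficient minimization of decomposable submodular functions. In *NIPS*, 2010.

[20] Y. Tang, Y. Shi, and X. Xiao. Influence maximization in near-linear time: A martingale approach. In *SIGMOD*, 2015.

[21] Y. Tang, X. Xiao, and Y. Shi. Influence maximization: Near-optimal time complexity meets practical efficiency. In *SIGMOD*, 2014.

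[22] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

## APPENDIX

**Proof of Lemma 1.** Monotonicity holds for every fixed choice of triggering sets and thresholds. For submodularity, it suffices to argue with the triggering sets of the fast nodes fixed. Note that $\langle X\cup Y\rangle=\langle X\rangle\cup\langle Y\rangle$.

*Records.* The *record* of a diffusion from $S$ assigns to each slow node $v$ the first round $a_v\in\{1,\dots,d\}$ such that $v$ fires on $A_{a_v-1}$. We put $a_v=\infty$ if there is no such round. Any vector $a$ of this form determines sets

$$A^a_t=\langle S\cup\{v:a_v\le t\}\rangle\quad(t\ge0),\qquad A^a_{-1}=\emptyset.$$

Let $\mathcal E_v$ be the event that $v$ fires on $A^a_{a_v-1}$ but not on $A^a_{a_v-2}$. If $a_v=\infty$, let it be the event that $v$ does not fire on $A^a_{d-1}$. By induction on the rounds, the record equals $a$ exactly when all the events $\mathcal E_v$ hold. Define

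$$h_v(X)=\begin{cases}f_v(A^a_{a_v-1}\cup X)-f_v(A^a_{a_v-2}\cup X),&a_v\le d,\\ 1-f_v(A^a_{d-1}\cup X),&a_v=\infty.\end{cases}$$

The probability of the record $a$ is then

$$p(a)=\prod_v h_v(\emptyset).\tag{6}$$

This derivation uses only that the slow nodes independently draw monotone firing conditions that are false on $\emptyset$ and hold on $X$ with probability $f_v(X)$. Hence thresholds, gates, and triggering sets with the same functions $f_v$ give the same law. The derivation is also valid for products of signed measures, each of total mass one.

*Signed triggering sets.* By Möbius inversion, there is a unique signed measure $\mu_v$ on subsets of $In(v)$ such that

$$\mu_v\{T:T\cap X=\emptyset\}=1-f_v(X)\quad\text{for all }X.$$

Its total mass is one. Let each slow node $v$ fire on $X$ when its set $T$ meets $X$, and write $\mathbb E_\mu$ for summation against $\prod_v\mu_v$. By Equation 6, $\mathbb E_\mu$ gives the true expectation of any function of a single diffusion.

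*Conditioning on a record.* From the definition of $\mu_v$,

$$\mu_v(\mathcal E_v\cap\{T\cap X=\emptyset\})=h_v(X).$$

Since $f_v$ is monotone and submodular, $h_v$ is nonnegative and nonincreasing. If $h_v(\emptyset)=0$, then $h_v$ vanishes everywhere, and by Möbius inversion so does the restriction of $\mu_v$ to $\mathcal E_v$. Records with $p(a)=0$ can therefore be ignored.

If $p(a)>0$, the normalized restriction of $\mu_v$ to $\mathcal E_v$ fires on $X$ with mass

$$f^a_v(X)=1-h_v(X)/h_v(\emptyset).$$

This function is monotone, takes values in $[0,1]$, and vanishes at $\emptyset$. Let $\mathbb E^a$ denote expectation in the ordinary threshold model with the functions $f^a_v$. Let $H$ be any function of a second diffusion that uses the same sets $T$. Applying Equation 6 to the normalized restrictions gives

$$\mathbb E_\mu\big[\mathbf 1\{\text{the first diffusion has record }a\}\cdot H\big]=p(a)\,\mathbb E^a[H].\tag{7}$$

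*Submodularity.* Start the first diffusion from $\{u\}$ and the second from $S$. For fixed sets $T$, the final active set of $S\cup\{u\}$ is the union of those of $\{u\}$ and $S$. Thus

$$\sigma(S\cup\{u\})-\sigma(S)=\mathbb E_\mu|A_d(\{u\})\setminus A_d(S)|=\sum_{a:\,p(a)>0}p(a)\,\mathbb E^a|A^a_d\setminus A_d(S)|.$$

The coefficients $p(a)$ and the monotone functions $f^a_v$ do not depend on $S$. Hence each term is nonincreasing in $S$. □

**Proof of Lemma 2.** With common thresholds, pointwise larger monotone activation functions give larger active sets. This proves $\sigma'\le\sigma$, and reduces the other inequality to the case $f'_v=(1-\gamma)f_v$. By Equation 6, that model is obtained by *muting* each slow node independently with probability $\gamma$. A muted node never fires, although it may be a seed.

Fix the triggering sets of the fast nodes. Apply Equation 7 with the unmuted diffusion from $S$ first and the muted diffusion from $S$ second. Summing over records shows that $\sigma'(S)$ is the $p(a)$-weighted average of the expected influence of $S$ in the muted model with functions $f^a_v$. It suffices to show that this model activates each node of $A^a_d$ with probability at least $(1-\gamma)^d$.

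Consider $v$ with $a_v\le d$. Put $A^-=A^a_{a_v-2}$ and $Y_v=A^a_{a_v-1}\setminus A^-$. For $X\subseteq Y_v$,

$$f^a_v(X)=\frac{f_v(A^-\cup X)-f_v(A^-)}{h_v(\emptyset)}.$$

On subsets of $Y_v$ this function is submodular, and it equals 1 at $Y_v$. Add the elements of $Y_v$ in a fixed order, and let $q_y$ be the increase of $f^a_v$ when $y$ is added. These numbers are nonnegative and sum to one. Submodularity and monotonicity give $f^a_v(X)\ge\sum_{y\in X\cap Y_v}q_y$ for every $X$.

Consequently, the model dominates the following one. Each $v$ with $a_v\le d$ chooses a single parent $y\in Y_v$ with probability $q_y$, and fires on the sets containing that parent. The other slow nodes never fire.

A node of $A^a_t\setminus A^a_{t-1}$ with $t\ge1$ lies in $\langle\{v\}\rangle$ for some $v$ with $a_v=t$. The parent of $v$ lies in $A^a_{t-1}\setminus A^a_{t-2}$. Following parents therefore leads to $\langle S\rangle$ through $t$ slow nodes. If none of them is muted, the node is active by round $t$. This has probability $(1-\gamma)^t\ge(1-\gamma)^d$. □

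**Proof of Lemma 3.** The rule is OR when $j=1$, which has probability $1/\rho$ independently of the ports. The time bounds are immediate. For fixed ports, the number $\xi(X)$ of ports met by $X$ is a coverage function. The gate fires with probability $\min\{1,\xi(X)/\rho\}$, which is submodular in $X$. Hence $f'_v$ is submodular.

Now fix $w$ and $X$, and put $x=\sum_{u\in X\cap In(v)}w_u$. Then $\xi$ is binomial with parameters $r$ and $p=1-e^{-\delta x}$. Since $r\delta=\rho$, we have $\mathbb E\xi\le\rho x$. By Jensen's inequality, the firing probability is at most $\min\{1,x\}$.

Suppose that $x\le1$. Then $\mathbb E\xi\ge(1-\delta/2)\rho x$. Let $\xi'$ be binomial with parameters $r-1$ and $p$, so that its mean and variance are at most $\rho$. The identity $\mathbb E[\xi F(\xi)]=\mathbb E\xi\cdot\mathbb E F(\xi'+1)$ gives

$$\mathbb E(\xi-\rho)^+=\mathbb E\xi\cdot\mathbb E\frac{(\xi'+1-\rho)^+}{\xi'+1}\le\mathbb E\xi\cdot\frac{1+\sqrt\rho/2}{\rho}\le\delta\,\mathbb E\xi.$$

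The firing probability is therefore at least $(1-\delta)(1-\delta/2)x\ge(1-2\delta)x$. For $x>1$, it is at least its value at $x=1$. Averaging over $w$ and using $2\delta\le\eta/d$ proves Equation 1. □

**Proof of Lemma 4.** An iteration passes Line 5 only if $\tau>\eta$. Thus $\tau\ge\eta(1-\eta)\ge\eta/2$ always holds, and $\tau$ takes at most $J$ values. There are at most $\lceil k/b\rceil\le2Q/\eta+1$ blocks. Hence there are at most $I$ iterations.

*Invariant.* In an accurate iteration, Line 6 keeps every node of $U$ with gain at least $\tau$, and deletes every node with gain below $(1-2\eta)\tau$. Gains only decrease as $S$ grows. Therefore, as long as all invocations have been accurate, every gain is at most $\tau/(1-\eta)$. By submodularity,

$$OPT'\le\sigma'(S)+k\tau/(1-\eta).\tag{8}$$

If such an iteration passes Line 5, then $\hat\sigma<k\tau/\eta$, so $\sigma'(S)\le k\tau/(\eta(1-\eta))$. Equation 8 then gives $OPT'\le1.25\,k\tau/\eta$. The next value of $\tau$ is thus at least $\eta\,OPT'/(2k)$. The initial value $\tau=n$ satisfies this bound as well.

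*Exit at Line 5.* Assume that all invocations are accurate. Since $OPT'\ge k$, the exit condition gives $k\tau\le\eta((1+\eta)OPT'+\eta\tau)$. Hence $k\tau\le\eta\,OPT'/(1-\eta)$, and Equation 8 yields $\sigma'(S)\ge(1-2\eta)OPT'$.

*Exit with $j=k$.* Insert the draws of each block one at a time. Call a draw *bad* if its gain upon insertion is below $(1-2\eta)\tau$. If $b=1$ and all invocations are accurate, no draw is bad.

Suppose that $b>1$. Let $p_i$ be the conditional probability, given the past, that the $i$-th draw is bad. This is the fraction of $U$ whose current gain is below $(1-2\eta)\tau$. If all invocations are accurate, the next execution of Line 6 deletes all of those nodes. For one value of $\tau$, the fractions deleted by successive executions sum to at most $\sum_{i=1}^n1/i\le1+\log n$. Only the last block is not followed by an execution of Line 6. Therefore

$$\sum_ip_i\le b\,(J(1+\log n)+1).$$

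Let $F$ be the number of bad draws. Whether or not the invocations are accurate, $\exp(F-(e-1)\sum_ip_i)$ is the final value of a nonnegative supermartingale that starts at 1. So, except with probability $1/(2n^\ell)$, we have $F\le2\sum_ip_i+\log(2n^\ell)$. Together with accuracy, this gives $F\le2bQ\le2\eta k$.

At least $k-z-2\eta k\ge(1-3\eta)k$ draws are then not bad. By Equation 8, each of them gains at least $(1-3\eta)(OPT'-\sigma'(S))/k$. Hence

$$\sigma'(S)\ge\big(1-e^{-(1-3\eta)^2}\big)OPT'\ge(1-1/e-6\eta)OPT'.\qquad\square$$

**Proof of Lemma 5.** Take the first $\beta L^2$ primes. For each such prime $p$, each residue modulo $p$, each bit position, and each bit value, form the test consisting of the labels with that residue and that bit. The number of tests is polynomial in $L$ and $\beta$.

A residue class contains at least two elements of $B$ exactly when, at some bit position, both of its tests meet $B$. Otherwise, its tests show that it contains no element of $B$, or spell out the unique element. The decoder looks for a prime for which no class contains two elements, and reads off $B$. If there is no such prime, it reports overflow.

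If $|B|\le L$, the product of the positive pairwise differences in $B$ is less than $2^{\beta L^2}$. It thus has fewer than $\beta L^2$ distinct prime factors. One of our primes divides no difference, so the decoder outputs $B$. □

**Proof of Lemma 6.** Call the root node, the triggering sets, and the ports the *skeleton*. The skeleton determines all queries and all sets $R(X)$. Given the skeleton, the rules are independent, and each is OR with probability at least $1/\rho$.

Fix the skeleton and a query $(X,t)$ with $t\ge1$. Call a gate *touched* once one of its ports meets the active set. Call the query *misleading* if at least $K$ gates of $R(X)$ are touched by $A_{t-1}$, and none of them fires on $A_{t-1}$.

Run the diffusion from $S$, and reveal the rule of a gate only when the gate is first touched, breaking ties by node index. This is possible because an untouched gate cannot fire. The gate whose rule is revealed next is determined by the rules revealed earlier. Hence each newly revealed rule is OR with conditional probability at least $1/\rho$. A touched OR gate fires, so the query is misleading with probability at most $(1-1/\rho)^K$. By Equation 4 and the union bound, no query is misleading, except with probability $\eta^2/(8n)$.

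Assume that no query is misleading. We show by induction on $t$ that each query $(X,t)$ has value 1 exactly when $A_t$ meets $X$. If $t=0$ or $S$ meets $R(X)$, this follows from Equation 3.

Otherwise, let $B$ be the set of pairs $(y,i)$ such that $y\in R(X)$ is slow and $P_i(y)$ meets $A_{t-1}$. By induction, the child for a test $Y$ has value 1 exactly when $Y$ meets $B$. If the decoder outputs $B$, the value agrees with Equation 3. If it reports overflow, then $|B|>rK$, so more than $K$ gates are touched. One of them fires because the query is not misleading, and the value 1 is correct. □

**Proof of Lemma 7.** Fix a skeleton and consider the full tree, with no search stopped. Let $C$ be the union of its sets $R(X)$, and write $c(C)=\sum_{y\in C}c(y)$. Put $W=(n+m)/(z+1)$. Since $z+1\le k$, we have $1\le W\le(n+m)/(\eta k)$.

For a query $q=(X,t)$, list $R(X)$ as $y_1,y_2,\dots$ in breadth-first order. Let $e_q$ be the total of $c(y_i)$ over the nodes that precede the first member of $Z$, or over all nodes if there is none. A search stopped at $S\supseteq Z$ expands only such nodes.

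Sampling these nodes and forming the children of $q$ takes $\mathrm{poly}(D)(1+e_q)$ time. At most $\sum_qe_q$ nodes occur in completed searches, and each evaluation of $\Phi$ takes $M^{O(1)}$ time. The time for the tree is therefore at most $M^{O(1)}(1+\sum_qe_q)$. Let $\kappa(Z)$ be the expectation of this bound over the skeleton.

Put $s_i=c(y_1)+\dots+c(y_i)$. Averaging over $Z$ gives

$$\mathbb E_Z[e_q]=\sum_ic(y_i)\Big(1-\frac{s_i}{n+m}\Big)^z\le\int_0^{n+m}\Big(1-\frac{s}{n+m}\Big)^z\,ds=W.$$

Also $e_q\le c(C)$. Hence $\mathbb E[\kappa(Z)]\le M^{O(1)}\,\mathbb E\min\{c(C),W\}$.

Next, suppose that a fixed set $S'$ meets $C$. Then the skeleton contains a path from $S'$ to the root node that enters at most $d$ slow nodes through their ports. With conditional probability at least $\rho^{-d}$, all of these have the OR rule, and then $S'$ activates the root node by round $d$. Therefore

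$$\Pr[S'\text{ meets }C]\le\rho^d\sigma'(S')/n.$$

Finally, let $S'$ consist of $z+1\le k$ fresh draws from the distribution used for $Z$. Given $C$, it meets $C$ with probability at least $1-e^{-c(C)/W}\ge\frac12\min\{1,c(C)/W\}$. It follows that

$$\mathbb E\min\{c(C),W\}\le2W\rho^d\,OPT'/n.$$

The lemma follows from $\rho^d\le M$ and $W\le(n+m)/(\eta k)$. □

**Proof of Theorems 1 and 2.** We prove Theorem 2. Theorem 1 then follows from Lemma 3, where $r$ and $\rho$ are polynomial in $d/\varepsilon$.

*Approximation.* Condition on the past at the start of an invocation of Sampling, and let $x$ be one of the $n+1$ quantities to be estimated. Its estimate is $n/N$ times a sum of $N$ independent indicators. By Lemma 6, applied to $S$ and to $S\cup\{u\}$, the mean of the estimate differs from $x$ by at most $\eta^2/4\le\eta\tau/2$.

Put $y=\max\{x,\tau\}$, so that this mean is at most $2y$. By Bernstein's inequality, the estimate deviates from its mean by more than $\eta y/2$ with probability at most

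$$2\exp\Big(-\frac{\eta^2yN}{17n}\Big)\le2e^{-\eta^2\lambda/17}=\frac1{2(n+1)In^\ell}.$$

Thus, for every choice of $Z$, all invocations are accurate except with probability $1/(2n^\ell)$. By Lemma 4 and Equation 2, with probability at least $1-1/n^\ell$,

$$\sigma(S)\ge\sigma'(S)\ge(1-1/e-6\eta)(1-\eta)OPT\ge(1-1/e-\varepsilon)OPT.$$

*Running time.* Given the past, an iteration takes $O(n)+N\kappa(Z)$ expected time, where $N\le2\lambda n/\tau$. If all earlier invocations were accurate, Lemma 4 gives $N\le4\lambda nk/(\eta\,OPT')$. Otherwise $N\le4\lambda n/\eta$, and this case has probability at most $1/n$ given $Z$.

Since $OPT'\le n$, the expectation of $N$ given $Z$ is $O(\lambda nk/(\eta\,OPT'))$. By Lemma 7, the total expected time is at most

$$M^{O(1)}\,I\lambda\,(n+m)/\eta^2.$$

We have $I\lambda\le\ell^2(\log n/\varepsilon)^{O(1)}$, so Equation 5 gives the stated bound. □

**Proof of Theorem 3.** We may assume $\Delta\ge1$. Let $v$ have in-degree at most $\Delta$, and put $\gamma=\eta/d$. Draw $\theta_v$. Call $u\in In(v)$ *relevant* if $f_v(X)<\theta_v\le f_v(X\cup\{u\})$ for some $X$. By submodularity, $u$ is relevant with probability at most $2^\Delta f_v(\{u\})$. Hence the coverage function

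$$q(X)=\Pr[X\text{ contains a relevant node}]$$

satisfies $q\le\Delta2^\Delta f_v$.

Use the relevant nodes as singleton ports. Independently of $\theta_v$, choose the rule as follows.

* With probability $1-\gamma$, use the test $f_v(X)\ge\theta_v$, which depends only on the relevant nodes.
* With probability $\gamma/(\Delta2^\Delta)$, use OR.
* Otherwise, never fire.

Then $f'_v=(1-\gamma)f_v+\gamma q/(\Delta2^\Delta)$ is submodular and satisfies Equation 1. After padding with empty ports, this is a $(\Delta,\Delta2^\Delta/\gamma)$-gate. Use Lemma 3 for the other slow nodes, pad all gates to a common $r$, and take the largest $\rho$. Theorem 2 completes the proof. □

**Proof of Corollary 1.** Continue the diffusion beyond round $d$, and put $A_{-1}=\emptyset$. A node of $A_t\setminus A_{t-1}$ with $t\ge1$ is reached, by a path inside that set, from a slow node that fires on $A_{t-1}$ but not on $A_{t-2}$. That slow node has an incoming neighbor in $A_{t-1}\setminus A_{t-2}$. Repeating the argument gives a simple path with at least $t$ slow nodes. Hence $A_{d+1}=A_d$, so $A_d$ is the final active set. □
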